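# The Price of Unknown Misspecification in Online KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of not knowing the misspecification level $\zeta$ in KL-regularized contextual bandits and episodic reinforcement learning (RL). Suppose that learners who are told $\zeta$ achieve regret $A+\kappa T\zeta^2$. We construct a reward class on which any learner who is not told $\zeta$, and keeps the second term within a factor $\alpha$, must multiply the first by $\Omega(\log T/\log\alpha)$. A black-box wrapper matches this trade-off, so the worst-case price of an unknown level is a factor $\Theta(\log T/\log\log T)$. The wrapper uses action probabilities. Wrappers that observe only rewards can be forced to pay $\Omega(\sqrt T)$.

## 1 Introduction

KL regularization toward a reference policy makes logarithmic regret possible when the model class is correct (Zhao et al., 2025). Hong et al. (2026) consider classes that are wrong by at most $\zeta$ and state bounds of the form $A+\kappa T\zeta^2$, where $A$ is a statistical term of the realizable order. Their algorithms are *calibrated*: they receive $\zeta$ as an input.

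A learner rarely knows how wrong its model is. Hong et al. remark that calibration can be removed by running the meta-algorithm of Li and Yang (2024) over a grid of radii, at an unspecified model-selection overhead. The size of that overhead matters here. An additive $\sqrt T$ is harmless without regularization, but it would erase the benefit of logarithmic regret.

We therefore ask how much of a calibrated guarantee can survive when $\zeta$ is unknown. Our results are as follows.

- **A lower bound for all learners.** On an explicit finite reward class, losing at most a factor $\alpha$ in the misspecification term forces a loss of $\Omega(\log T/\log\alpha)$ in the statistical term.
- **A matching wrapper.** A black-box procedure attains this trade-off in bandits and RL, with no gap or coverage assumption. It also makes learners designed for the realizable case robust to misspecification.
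- **A limit on comparing returns.** Wrappers that observe only rewards can be forced to pay $\Omega(\sqrt T/\alpha)$. The suggested reduction therefore cannot preserve logarithmic regret using the calibrated guarantees alone.
- **Non-nested candidates.** When an unknown one of $M$ learners is valid, the optimal overhead is $\Theta(MA\log T)$.

## 2 Related Work

**KL-regularized bandits and RL.** Zhao et al. (2025) prove logarithmic regret under realizability. Ji et al. (2026) give nearly matching bounds for multi-armed bandits. Wang et al. (2026) remove the eluder dimension at a cost exponential in the regularization parameter. We take the misspecified setting and the adaptation question from Hong et al. (2026).

**Unknown misspecification.** Without regularization, adaptive algorithms are due to Lattimore et al. (2020), Foster et al. (2020), Krishnamurthy et al. (2021), Vial et al. (2022), and Li and Yang (2024). Their statistical terms are of order $\sqrt T$. Our wrapper borrows the pattern of growing epochs with a fallback policy from Krishnamurthy et al. and from Li and Yang. It differs in the test and in the rule for replacing the fallback. Our lower bound is analogous to the logarithmic price of adaptation in pointwise estimation (Lepski, 1990). It applies the change-of-measure argument of Lai and Robbins (1985), in the form given by Garivier et al. (2019), at many scales.

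**Model selection.** Corralling (Agarwal et al., 2017) has a $\sqrt T$ overhead, which cannot in general be avoided even when a base learner has logarithmic regret (Pacchiano et al., 2020). Faster rates are known under gap conditions (Arora et al., 2021; Wei et al., 2022), but KL-regularized problems have policies arbitrarily close to optimal. We use the balance heuristic of Veach and Guibas (1995), applied to policy search by Papini et al. (2019). We show that under KL regularization it satisfies a Bernstein condition in the sense of Bartlett and Mendelson (2006).

## 3 Preliminaries

### 3.1 KL-Regularized Bandits and RL

An instance is an episodic MDP with horizon $H$, i.i.d. initial states, and mean rewards in $[0,1]$. Contextual bandits are the case $H=1$. For a trajectory $\omega=(s_h,a_h,r_h)_{h\le H}$ and a policy $\pi$, define

$$
\pi(\omega)=\prod_{h=1}^H\pi_h(a_h\mid s_h),\qquad
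Y_\pi(\omega)=\sum_{h=1}^H r_h-\frac1\eta\log\frac{\pi(\omega)}{\pi_{\rm ref}(\omega)}.
$$

Let $P^\pi$ be the law of $\omega$, let $J(\pi)=\mathbb E_{P^\pi}Y_\pi$, and let $\pi^*$ maximize $J$. Write

$$
\Delta(\pi)=J(\pi^*)-J(\pi),\qquad \mathrm{Reg}(n)=\sum_{t=1}^n\Delta(\pi_t).
$$

The optimal policy is the Gibbs policy $\pi_h^*\propto\pi_{{\rm ref},h}\,e^{\eta Q_h^*}$. Telescoping the soft Bellman equation gives the standard performance-difference identity (see Hong et al., 2026)

$$
\Delta(\pi)=\eta^{-1}\,\mathrm{KL}(P^\pi\|P^{\pi^*}).\tag{1}
$$

**Assumption 3.1 (Boundedness).** There is a known $L\ge1/\eta$ such that $|Y_\pi|\le L$ on the support of $\pi_{\rm ref}$ whenever $\pi$ is $\pi_{\rm ref}$, $\pi^*$, or a policy proposed by a base learner. We set $\sigma=32\eta L^2$.

It follows that $\sigma\ge32L$, and that $\Delta(\pi)\le2L$ for these policies. For $\eta\ge1$, observed rewards in $[0,1]$, and the clipped Gibbs policies of Hong et al., one can take $L=2H^2$. In particular, $\sigma=O(\eta)$ for bandits. Our upper bounds use bounded noise, whereas Hong et al. allow sub-Gaussian noise. Our lower bounds use Bernoulli rewards and hold in both models.

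Throughout, $T\ge16$, and $c$, $C$, and the constants in asymptotic notation are universal.

### 3.2 Misspecification and Calibration

For a bandit with mean reward $R^\star$ and a finite class $\mathcal R$, the *level* is

$$
\zeta=\min_{R\in\mathcal R}\|R-R^\star\|_\infty.
$$

The lower bounds use this definition, which is that of Hong et al. The upper bound allows any assignment of levels to instances.

**Definition 3.2.** A family of learners $\{\mathcal B_{n,\bar\zeta}:n\le T,\ \bar\zeta\ge0\}$ is *$(A,\kappa)$-calibrated* if $\mathcal B_{n,\bar\zeta}$ satisfies $\mathbb E\,\mathrm{Reg}(n)\le A+\kappa n\bar\zeta^2$ on every instance of level at most $\bar\zeta$.

## 4 Algorithm

To compare two policies, we use

$$
z_{\pi,\mu}(\omega)=\frac{\pi(\omega)Y_\pi(\omega)-\mu(\omega)Y_\mu(\omega)}{\pi(\omega)+\mu(\omega)}.
$$

This statistic requires rewards and action probabilities, but no knowledge of the transitions.

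**Algorithm 1: Audited restarts.**

*Input:* learners $\mathcal B_1,\dots,\mathcal B_T$, a budget $A\ge\sigma$, and an integer $\rho\ge2$.

Set $b=36\rho^2A$ and $\mu_0=\pi_{\rm ref}$. For epochs $j=0,1,\dots$:

1. Set $n_j=\min\{\rho^j,T\}$ and $S=0$. Start a fresh copy of $\mathcal B_{n_j}$.
2. For $s=1,\dots,n_j$:
   - Play the learner's proposal $\pi_s$ and give it the trajectory $\omega_s$.
   - Independently with probability $1/\rho$, *audit*: play $\mu_j$ for one extra episode $\omega_s'$, and add $\rho\,[z_{\pi_s,\mu_j}(\omega_s)+z_{\pi_s,\mu_j}(\omega_s')]$ to $S$.
   - If $S<-b$, leave the loop.
3. Let $\tau$ be the last step executed. Play $\mu_j$ for $n_j-\tau$ episodes.
4. Draw $I$ uniformly from $\{1,\dots,n_j\}$. Set $\mu_{j+1}=\pi_I$ if $I\le\tau$, and $\mu_{j+1}=\mu_j$ otherwise.

We call $\mu_j$ the *incumbent*. All episodes, including audits, count toward regret.

## 5 Analysis

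### 5.1 Lower Bounds for Contextual Bandits

**Theorem 5.1 (Price of an unknown level).** Let $\alpha,K\ge2$ be integers with

$$
\eta\ge32\log K,\qquad \alpha^2\eta\log T\le K\le T^{1/4}.
$$

There are a context distribution, a reference policy, and a finite class $\mathcal R$ with the following properties, over all reward distributions on $[0,1]$.

(a) For every $\zeta$, some learner satisfies
$$\mathbb E\,\mathrm{Reg}(n)\le C\,(K\log\alpha+\eta n\zeta^2)$$
for all $n\le T$ on every instance of level at most $\zeta$.

(b) Suppose that a single learner satisfies
$$\mathbb E\,\mathrm{Reg}(n)\le B+\alpha\eta n\zeta^2\tag{2}$$
for all $n\le T$ on every instance, where $\zeta$ is that instance's level. Then $B\ge cK\log T$. If $\eta\ge10\log T$, it suffices to assume (2) at $n=T$.

**Proof sketch.** There are about $\log T/\log\alpha$ contexts of geometrically decreasing probability, and any one of them may hide a good action. Within the class, that action is announced by a small reward shift at a frequent context. A learner that knows $\zeta$ can trust the large shifts and ignore the rarest contexts, which leaves at most one context to search without an announcement. A learner that does not know $\zeta$ must search them all.

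Call a wrapper *reward-only* if it can start copies of calibrated learners, advance them, and replay their earlier policies, but observes only the resulting rewards. Procedures that compare average returns across runs, such as that of Li and Yang, have this form.

**Theorem 5.2 (Reward-only wrappers).** Let $\alpha\ge2$ and $12\le\eta\le\sqrt T$. There are a class of two reward functions and an $(O(\alpha\eta\log T),O(\eta))$-calibrated family for which every reward-only wrapper satisfying (2) at $n=T$ has $B\ge c\sqrt T/\alpha$.

### 5.2 A Matching Upper Bound for RL

**Theorem 5.3 (Audited restarts).** Suppose that, for some unknown $n^*\in(0,\infty]$, every $\mathcal B_n$ with $n\le\min\{n^*,T\}$ satisfies

$$
\mathbb E\min\{\mathrm{Reg}(n),b\}\le A\tag{3}
$$

when run alone. The other learners may have arbitrary regret. Then for all $n\le T$, Algorithm 1 satisfies

$$
\mathbb E\,\mathrm{Reg}(n)=O\!\left(A\Big[1+\frac{\log n}{\log\rho}+\frac{\rho^3n}{n^*}\Big]\right).
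$$

Consequently, for any $(A,\kappa)$-calibrated family with $A\ge\sigma$ and any $\alpha\ge2$, there is a learner that does not know $\zeta$ and satisfies

$$
\mathbb E\,\mathrm{Reg}(n)=O\!\left(A\Big[1+\frac{\log n}{\log\alpha}\Big]+\alpha\kappa n\zeta^2\right)\qquad(n\le T).\tag{4}
$$

**Proof sketch.** By (1), two good policies have similar trajectory laws. The variance of an audit is therefore controlled by their regret, and a threshold independent of the epoch length rarely stops a valid learner. Optional stopping limits the damage done by an invalid one.

Theorem 5.1 has $A\asymp K\log\alpha$ and $\kappa\asymp\eta$, so it matches (4). Balancing the two losses gives the following.

**Corollary 5.4.** For every $(A,\kappa)$-calibrated family with $A\ge\sigma$, regret $\Gamma\cdot(A+\kappa T\zeta^2)$ is achievable without knowing $\zeta$, with $\Gamma=O(\log T/\log\log T)$. For every large $T$, there are a bandit class and such a family for which every learner needs $\Gamma=\Omega(\log T/\log\log T)$.

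The lower bound compares known and unknown $\zeta$ on the same class. It does not assert that worst-case bounds in terms of eluder dimension must grow.

The wrapper also applies to learners that have no misspecification guarantee.

**Corollary 5.5 (From realizable to misspecified).** Let $\Lambda\ge1000$ and $A\ge\sigma\Lambda$. Suppose that each $\mathcal B_n$ has $\mathrm{Reg}(n)\le A$ with probability at least $1-e^{-\Lambda}$ on every instance in a set $\mathcal M_0$. Suppose also that some instance in $\mathcal M_0$, with trajectory laws $P_0^\pi$, satisfies $\sup_\pi\mathrm{KL}(P^\pi\|P_0^\pi)\le\zeta^2$. Then Algorithm 1 with $\rho=2$ and budget $5A$ satisfies

$$
\mathbb E\,\mathrm{Reg}(T)=O\big(A\log T+AT\zeta^2/\Lambda\big).
$$

In particular, consider a bandit with rewards in $[0,1]$, $\eta\ge1$, and unknown pointwise level $\zeta$. Let $d=1+d(\mathcal R,1,T)$, where $d(\mathcal R,\lambda,T)$ is the eluder dimension of Zhao et al. (2025). Then one can achieve

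$$
\mathbb E\,\mathrm{Reg}(T)=O\big(\eta d\,[\log(|\mathcal R|T)\log T+T\zeta^2]\big).\tag{5}
$$

**Remark 5.6.** Hong et al. state their calibrated bandit bound without the factor $d$ on $T\zeta^2$. We do not rely on that statement. Its proof bounds a sum of squared widths at localization level $\lambda\gtrsim T\zeta^2$ by $O(d(\mathcal R,\lambda,T))$, whereas the definitions give $O(\lambda\,d(\mathcal R,\lambda,T))$. Theorem 5.3 transfers whichever calibrated coefficient $\kappa$ is available.

### 5.3 Non-Nested Candidates

The RL assumption of Hong et al. concerns the continuation values generated by the algorithm. Changing the radius changes those values, so validity at one radius need not imply validity at larger ones. The next result covers this situation, as well as selection among unrelated function classes.

**Theorem 5.7.** Let $M\ge2$ and $A\ge\sigma$.

(a) There is a wrapper for $M$ learners with the following guarantee. If an unknown one of them satisfies $\mathbb E\max_{0\le n\le T}\{\mathrm{Reg}(n)-n\epsilon\}\le A$ when run alone, for an unknown $\epsilon\ge0$, then
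$$\mathbb E\,\mathrm{Reg}(T)\le\tfrac43T\epsilon+O(MA\log T).$$

(b) Consider bandits with $L=2$, $\eta\ge10\log T$, and $MA\le T^{1/4}$. There are $M$ learners and a set of instances, each satisfying the hypothesis of (a) with $\epsilon=0$, on which every algorithm has worst-case expected regret $\Omega(MA\log T)$.

## 6 Conclusion

Logarithmic KL regret survives an unknown misspecification level, at a worst-case cost of a factor $\Theta(\log T/\log\log T)$. A general wrapper attaining this cost must use more than the returns of its base learners. We leave open the optimal overhead when $A$ is smaller than $\eta L^2$, including its dependence on the horizon.

## Appendix A: Proofs

### A.1 KL-Regularized Contextual Bandits

Fix integers $m,K\ge1$, a number $\gamma\ge16$, and probabilities $q_1,\dots,q_m$ with $q_{j+1}=q_j/\gamma^2$ and $\sum_jq_j\le1/2$. Context $j\ge1$ has probability $q_j$, and context $0$ has the remaining mass. The actions are $0,\dots,K$, and $\pi_{\rm ref}$ is uniform. Set $\zeta_j=\sqrt{q_j/(\gamma\eta)}$.

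For $j,k\ge1$, define the following reward functions.

- $R_0$ equals $1/2$ at context $0$ and at action $0$, and equals $1/4$ elsewhere.
- $\widetilde R_{j,k}$ is $R_0$ with entry $(j,k)$ raised to $3/4$. We call this entry the *needle*.
- $R_{j,k}$ is $\widetilde R_{j,k}$ with every entry at context $0$ raised by $\zeta_j$. We call this shift the *flag*.

The class is $\mathcal R=\{R_0\}\cup\{R_{j,k}\}$. Thus $\widetilde R_{j,k}$ has level at most $\zeta_j$. Let $\nu_0$ and $\nu_k$ be the Gibbs distributions of $R_0(j,\cdot)$ and $R_{j,k}(j,\cdot)$. They do not depend on $j\ge1$.

**Lemma A.1 (Known level).** Let $m\le T$ and $\eta\ge4\log(16K)$. For every $\zeta$, some learner satisfies

$$
\mathbb E\,\mathrm{Reg}(n)\le C(K\log\gamma+\gamma\eta\log T+\eta n\zeta^2)\qquad(n\le T)
$$

on all instances of level at most $\zeta$. It plays uniformly at context $0$ and uses one of $\nu_0,\dots,\nu_K$ at each other context.

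*Proof.* Such policies lose at most $2$ at any context, so the claim is trivial if $\zeta>1/16$. Assume $\zeta\le1/16$, and replace each reward $r$ by a Bernoulli$(r)$ draw.

Let $R^\circ\in\mathcal R$ be within $\zeta$ of $R^\star$, and let $\pi^\circ$ be its Gibbs policy. With $g=R^\star-R^\circ$, Hoeffding's lemma bounds the loss of $\pi^\circ$ at each context by

$$
\eta^{-1}\log\mathbb E_{\pi^\circ}e^{\eta(g-\mathbb E_{\pi^\circ}g)}\le\eta\zeta^2/2.\tag{6}
$$

Call a round a *mistake* if the learner's distribution at the observed context differs from $\pi^\circ$. It suffices to bound the expected number of mistakes.

*Search routine.* At a given context, cycle through $k=1,\dots,K$. Keep playing $\nu_k$ until the current visit to $k$ has produced more zeros than ones.

Since $\nu_k(k)\ge1-Ke^{-\eta/4}\ge15/16$, the mean reward is at least $5/8$ if $k$ is the needle of $R^\circ$ at this context, and at most $3/8$ otherwise. By the gambler's ruin formulas, a visit to a non-needle has expected length at most $4$, and a visit to the needle ends with probability at most $3/5$. Each cycle therefore makes at most $4K$ expected mistakes. If the needle is present, an unlimited search makes at most $10K$.

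The learner treats context $j\ge1$ in one of three ways.

*Case 1: $\zeta_j\ge4\zeta$.* Play $\nu_0$ until context $0$ has appeared $s_j=\lceil64\zeta_j^{-2}\log T\rceil$ times. If the average of those $s_j$ rewards is within $\zeta_j/2$ of $1/2+\zeta_j$, start an unlimited search. Otherwise keep playing $\nu_0$.

Except with probability $2T^{-2}$, the sampling error is less than $\zeta_j/8$. The bias is at most $\zeta_j/4$. Every other possible flag, including zero, differs from $\zeta_j$ by at least $7\zeta_j/8$. Hence the test correctly decides whether $R^\circ$ has its needle at $j$.

Failed tests contribute at most $2m/T\le2$ expected mistakes in total. When all tests succeed, mistakes in this case occur only at the needle's context. Their expected number is at most $2s_jq_j+10K\le130\gamma\eta\log T+10K$.

*Case 2: $\zeta_j\le\zeta/\sqrt\gamma$.* Always play $\nu_0$. Mistakes occur only at the needle's context, and their expected number is at most $nq_j\le\eta n\zeta^2$.

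*Case 3: $\zeta/\sqrt\gamma<\zeta_j<4\zeta$.* At most one $j$ falls in this case, because $\zeta_j/\zeta_{j+1}=\gamma\ge4\sqrt\gamma$. Search for $\lceil2\log\gamma\rceil$ cycles, and play $\nu_0$ if they all finish. The search makes $O(K\log\gamma)$ expected mistakes. It misses a needle with probability at most $(3/5)^{2\log\gamma}\le1/\gamma$. This adds at most $nq_j/\gamma\le16\eta n\zeta^2$ expected mistakes. ∎

From now on rewards are Bernoulli. Write $\mathbb E_0$ and $\mathbb E_{j,k}$ for expectations under $R_0$ and $\widetilde R_{j,k}$. Given a time $T_j$, let $N_{j,k}$ count the plays of $(j,k)$ up to $T_j$, and let

$$
F_{j,k}=\frac1{T_j}\sum_{t\le T_j}\pi_t(k\mid j).
$$

Then $\mathbb E_0N_{j,k}=T_jq_j\,\mathbb E_0F_{j,k}$.

**Lemma A.2 (Regret and information).**

(i) Under $R_0$ or any $\widetilde R_{j,k}$, let $a^*$ be the best action at a nonzero context. The loss of $\pi$ at that context is at least $\frac18\pi(a\ne a^*)-Ke^{-\eta/8}$.

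(ii) If $\mathbb E_0F_{j,k}\le\varepsilon\le1/4$ and $\mathbb E_{j,k}F_{j,k}\ge1-\varepsilon$, then $\mathbb E_0N_{j,k}\ge\frac12\log\frac1{2\varepsilon}$.

*Proof.* (i) We have $\pi^*(a\ne a^*)\le Ke^{-\eta/4}$. Apply $\mathrm{KL}(\pi\|\pi^*)\ge\mathbb E_\pi f-\log\mathbb E_{\pi^*}e^f$ with $f=\frac\eta8\mathbf 1\{a\ne a^*\}$, and divide by $\eta\ge1$.

(ii) The two instances differ only at $(j,k)$. Write $\mathrm{kl}$ for the binary divergence. The chain rule and data processing give

$$
\mathbb E_0N_{j,k}\,\mathrm{kl}(\tfrac14,\tfrac34)\ge\mathrm{kl}(\varepsilon,1-\varepsilon)=(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}.
$$

The claim follows from $\mathrm{kl}(\frac14,\frac34)<1$. ∎

**Proof of Theorem 5.1.** Take

$$
\gamma=32\alpha^2,\qquad q_j=\gamma^{-2j},\qquad m=\Big\lfloor\frac{\log T}{4\log\gamma}\Big\rfloor.
$$

The assumptions give $\gamma\le K\le T^{1/4}$, so $1\le m\le K$ and $q_m\ge T^{-1/2}$. Also $\log\gamma\le7\log\alpha$ and $\gamma\eta\log T\le32K$. Part (a) follows from Lemma A.1.

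For (b), set $T_j=K^2/q_j\le T$. For the fixed-horizon claim, set $T_j=T$ instead. In either case, the corresponding assumption on $\eta$ gives

$$
T_jq_j\ge K^2,\qquad \sum_jT_jq_jKe^{-\eta/8}\le1.
$$

Losses are nonnegative at every context and round. We may therefore count only rounds $t\le T_j$ at context $j$. Lemma A.2(i) and (2) yield

$$
B+1\ge\frac18\sum_{j,k}\mathbb E_0N_{j,k},\tag{7}
$$

$$
B+1+\frac{T_jq_j}{32\alpha}\ge\frac{T_jq_j}{8}\,(1-\mathbb E_{j,k}F_{j,k}).\tag{8}
$$

In (8) we used $\alpha\eta\zeta_j^2=q_j/(32\alpha)$.

We may assume $B+1\le K\log T$. Then $B+1\le K^2/(\alpha^2\eta)\le T_jq_j/(32\alpha)$. Inequalities (7) and (8) verify the hypothesis of Lemma A.2(ii) with $\varepsilon=1/(2\alpha)$. Substituting its conclusion into (7),

$$
B+1\ge\frac{mK\log\alpha}{16}\ge\frac{K\log T}{896}.
$$

The assumptions imply $K\ge512\log^2K$, so the right side is at least $2$. Hence $B\ge K\log T/1792$. ∎

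**Proof of Theorem 5.2.** Use the construction with $m=K=1$, $\gamma=32\alpha$, and $q=q_1=1/(8\sqrt T)$.

Call a radius $\bar\zeta$ *large* if $\bar\zeta>\zeta_1/4$, and *small* otherwise. Use the learners of Lemma A.1 with one change: at context $0$, those with large radius play the Gibbs distribution of the scores $(0,\zeta_1)$. They run no flag test, and by (6) the change costs $O(\eta\bar\zeta^2)$ per round. The family is therefore calibrated as claimed.

Compare $R_0$ with $\widetilde R_{1,1}$. In both instances, given the wrapper's past, the next reward is Bernoulli with mean within $q/4$ of $1/2$. The divergence between the two laws of the wrapper's observations is at most $\frac43Tq^2=1/48$. Their total variation distance is thus at most $1/8$.

Let $F$ be the fraction of rounds whose policy comes from a learner with large radius. We have $|\mathbb E_0F-\mathbb E_{1,1}F|\le1/8$.

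Suppose first that $\mathbb E_0F\ge1/4$. Since $\eta\zeta_1\le1$, Pinsker's inequality shows that under $R_0$ every large-radius policy has

$$
\Delta\ge\frac{1-q}{2\eta}\tanh^2(\eta\zeta_1/2)\ge\frac{\eta\zeta_1^2}{20}=\frac q{20\gamma}.
$$

Hence $B\ge Tq/(80\gamma)$.

Suppose instead that $\mathbb E_0F<1/4$. Under $\widetilde R_{1,1}$ there is no flag. At most $T$ copies are used, so except with probability $2/T\le1/8$, all small-radius copies play only $\nu_0$ at context $1$. Each such policy has $\Delta=\frac q4\tanh(\eta/8)\ge q/8$. Therefore

$$
B+\frac{Tq}{32}\ge\frac{Tq}8\Big(1-\mathbb E_{1,1}F-\frac18\Big)\ge\frac{Tq}{16}.
$$

In both cases $B\ge c\sqrt T/\alpha$. ∎

By the symmetry of $\nu_0$ and $\nu_1$, a policy's expected KL penalty here depends only on whether its radius is large. Revealing that penalty to the wrapper would not affect the proof.

### A.2 KL-Regularized RL

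Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $\mathsf h$ is a metric and $\mathsf h^2\le\mathrm{KL}$.

**Lemma A.3 (Variance is controlled by regret).** Let $\pi$ and $\mu$ satisfy Assumption 3.1. Then

$$
|\pi Y_\pi-\mu Y_\mu|\le2L|\pi-\mu|\quad\text{pointwise},\tag{9}
$$

$$
\int\frac{(dP^\pi-dP^\mu)^2}{dP^\pi+dP^\mu}\le4\eta\,(\Delta(\pi)+\Delta(\mu)).\tag{10}
$$

For independent $\omega\sim P^\pi$ and $\omega'\sim P^\mu$, the variable $Z=z_{\pi,\mu}(\omega)+z_{\pi,\mu}(\omega')$ satisfies

$$
\mathbb EZ=\Delta(\mu)-\Delta(\pi),\qquad|Z|\le4L,\qquad\mathbb EZ^2\le\sigma\,(\Delta(\pi)+\Delta(\mu)).
$$

*Proof.* At a given trajectory, assume by symmetry that $\pi\ge\mu$. Then

$$
\pi Y_\pi-\mu Y_\mu=(\pi-\mu)Y_\pi-\eta^{-1}\mu\log(\pi/\mu).
$$

Since $0\le\mu\log(\pi/\mu)\le\pi-\mu$ and $1/\eta\le L$, this proves (9).

The left side of (10) is at most

$$
2\mathsf h^2(P^\pi,P^\mu)\le4\mathsf h^2(P^\pi,P^{\pi^*})+4\mathsf h^2(P^\mu,P^{\pi^*}),
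$$

and (1) gives (10).

The initial, transition, and reward factors are common to both laws. Thus $dP^\pi/d(P^\pi+P^\mu)=\pi/(\pi+\mu)$, and

$$
\mathbb EZ=\int z_{\pi,\mu}\,d(P^\pi+P^\mu)=J(\pi)-J(\mu).
$$

The bound on $|Z|$ follows from (9). Finally, $\mathbb EZ^2\le2\int z_{\pi,\mu}^2\,d(P^\pi+P^\mu)$, and (9) and (10) bound this by $32\eta L^2(\Delta(\pi)+\Delta(\mu))$. ∎

Condition on the start of an epoch with $n$ steps and incumbent $\mu$. Put

$$
D=\Delta(\mu),\qquad G_s=\sum_{r\le s}\Delta(\pi_r),\qquad X=G_\tau+(n-\tau)D.
$$

Thus $X$ is the epoch's regret excluding audits. The next incumbent has expected suboptimality $\mathbb EX/n$.

**Lemma A.4 (One epoch).** For every base learner, $\mathbb EX\le nD+2b$. If (3) holds, then also

$$
\mathbb EX\le\frac{nD}{6\rho^2}+12A.
$$

*Proof.* Let $S_s$ be the value of $S$ after step $s$. Condition on the past and on $\pi_s$. By Lemma A.3, the increment at step $s$ has

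- mean $D-\Delta(\pi_s)$,
- second moment at most $\rho\sigma(D+\Delta(\pi_s))$,
- absolute value at most $4L\rho\le\rho\sigma\le b$.

In particular $S_\tau\ge-2b$. Optional stopping gives $\mathbb EX=nD-\mathbb ES_\tau\le nD+2b$.

For the second claim, define

$$
W=\max_{0\le s\le\tau}\Big\{|S_s-(sD-G_s)|-\tfrac13(sD+G_s)\Big\}\ge0.
$$

Let $\theta=1/(3\rho\sigma)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes

$$
\exp\!\Big(\theta\big[\pm(S_s-sD+G_s)-\tfrac13(sD+G_s)\big]\Big),
$$

stopped at $\tau$, are supermartingales. Ville's inequality gives $\mathbb P(W>x)\le2e^{-\theta x}$. The definition of $W$ also gives, for $s\le\tau$,

$$
S_s\ge-\tfrac43G_s-W,\qquad G_s\le2sD+\tfrac32(W-S_s).\tag{11}
$$

Let $\mathcal E=\{G_\tau\le b/2,\ W\le b/3\}$. The base learner experiences an ordinary run stopped at $\tau$, and regret is nondecreasing. So (3) gives $\mathbb E\min\{G_\tau,b\}\le A$. Since $\theta b/3\ge4\rho$,

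$$
\mathbb P(\mathcal E^c)\le\frac{2A}b+2e^{-4\rho}\le\frac{3A}b.
$$

On $\mathcal E$, the first inequality in (11) gives $S_s\ge-b$ for all $s\le\tau$. Hence $\tau=n$ and $X=\min\{G_\tau,b\}$.

On $\mathcal E^c$, the second inequality in (11) gives $X\le2nD+3b+\frac32W$. Moreover, $\mathbb E(W-b/3)_+\le6\rho\sigma e^{-4\rho}$. Therefore

$$
\mathbb EX\le A+\Big(2nD+\frac{7b}2\Big)\frac{3A}b+9\rho\sigma e^{-4\rho}\le\frac{nD}{6\rho^2}+12A.\qquad∎
$$

**Proof of Theorem 5.3.** For the analysis, let every epoch run to completion, which can only increase regret. Let $x_j$ be the expectation of $X$ in epoch $j$, and put $x_{-1}=A$.

Step 4 gives $n_j\mathbb E\Delta(\mu_j)\le\rho x_{j-1}$. For $j=0$ this follows from $\Delta(\pi_{\rm ref})\le2L\le A$. Audits occur with probability $1/\rho$, so the total expected regret of epoch $j$ is at most $x_j+x_{j-1}$.

If $\rho^j\le n^*$, Lemma A.4 gives $x_j\le x_{j-1}/12+12A$. By induction, $x_j\le14A$.

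Let $j_0\ge0$ be the first index with $\rho^{j_0}>n^*$, if there is one. For $j\ge j_0$, Lemma A.4 gives $x_j\le\rho x_{j-1}+2b$. Hence

$$
x_j\le\rho^{j-j_0}(14\rho A+4b)\le151\rho^2A\,\frac{\rho^j}{n^*}.
$$

The first $n$ episodes lie in epochs $j\le\lceil\log_\rho n\rceil$, and $\sum\rho^j\le2\rho n$ over these epochs. Summing,

$$
\mathbb E\,\mathrm{Reg}(n)\le57A+28A\log_\rho n+604\rho^3An/n^*.
$$

For a calibrated family, take $\mathcal B_n=\mathcal B_{n,\sqrt{A/(\kappa n)}}$, budget $2A$, and $\rho=\lceil\alpha^{1/3}\rceil$. Then (3) holds with $n^*=A/(\kappa\zeta^2)$, which proves (4). ∎

**Proof of Corollary 5.4.** For the upper bound, take $\alpha=\max\{2,\sqrt{\log T}\}$ in (4).

For the lower bound, apply Theorem 5.1 with $\eta=10\log T$, $\alpha=\lceil\log T\rceil$, and $K=\lceil\alpha^2\eta\log T\rceil$. Part (a) gives a calibrated family with $A=CK\log\alpha\ge\sigma$ and $\kappa=C\eta$. Either $C\Gamma>\alpha$, or part (b) gives $\Gamma A\ge cK\log T$. Both alternatives imply the claim. ∎

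**Proof of Corollary 5.5.** Let $\Delta_0$ denote suboptimality in the nearby instance from $\mathcal M_0$. We first compare it with $\Delta$.

For a proposed policy $\pi$, form the variable $Z$ of Lemma A.3 for the pair $(\pi^*,\pi)$. Let $p$ and $p_0$ be the densities of the two trajectories in the true and nearby instances. Then $\mathsf h^2=\mathsf h^2(p,p_0)\le2\zeta^2$, and

$$
\int Zp=\Delta(\pi),\qquad\int Z^2p\le\sigma\Delta(\pi),\qquad\int Zp_0\le\Delta_0(\pi).
$$

Use $p-p_0=2\sqrt p(\sqrt p-\sqrt{p_0})-(\sqrt p-\sqrt{p_0})^2$ and Cauchy–Schwarz to obtain

$$
\Delta(\pi)-\Delta_0(\pi)\le2\mathsf h\sqrt{\sigma\Delta(\pi)}+4L\mathsf h^2\le\tfrac12\Delta(\pi)+(2\sigma+4L)\mathsf h^2.
$$

Thus $\Delta(\pi)\le2\Delta_0(\pi)+9\sigma\zeta^2$.

Now run $\mathcal B_n$ with $n\le n^*=\Lambda/(1000\zeta^2)$. Let $E$ be the event $\sum_s\Delta_0(\pi_s)>A$. Its probability in the nearby instance is at most $e^{-\Lambda}$. The divergence between the two laws of the run is at most $n\zeta^2$, so data processing gives

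$$
\mathbb P(E)\le\frac{n\zeta^2+\log2}{\Lambda}\le\frac1{500}.
$$

Outside $E$, the true regret is at most $2A+9\sigma n\zeta^2\le3A$. With budget $5A$ we have $b=720A$, so

$$
\mathbb E\min\{\mathrm{Reg}(n),b\}\le3A+720A/500\le5A.
$$

Theorem 5.3 proves the first claim.

For (5), replace each reward $r$ by $3/2$ with probability $1/4+r/2$, and by $-1/2$ otherwise. This preserves means, and the noise is $1$-sub-Gaussian. Two reward functions within $\zeta$ now induce trajectory laws with divergence at most $4\zeta^2/3$.

Theorem 4.1 of Zhao et al. (2025) states that, if $R^\star\in\mathcal R$ and the noise is $1$-sub-Gaussian, KL-UCB has regret $O(\eta\,d(\mathcal R,\lambda,n)\log(|\mathcal R|n/\delta))$ with probability at least $1-\delta$. Its scores lie in $[0,2]$, so Assumption 3.1 holds with $L=4$. Apply the first claim with $\lambda=1$, $\Lambda=1000+\log(|\mathcal R|T)$, $\delta=e^{-\Lambda}$, and $A=C\eta d\Lambda$. ∎

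### A.3 Non-Nested Candidates

**Proof of Theorem 5.7(a).** We combine Lemma A.3 with the log-barrier master of Agarwal et al. (2017) and a bias of the kind used by Foster et al. (2020).

*The wrapper.* Maintain a distribution $p_t$ on the learners, with all coordinates at least $1/(MT)$ and with $p_1$ uniform. Let $w_{t,k}=\max_{s\le t}1/p_{s,k}$ and $w_{0,k}=M$. Start a fresh copy of learner $k$ whenever $\ell_{t,k}=\lceil\log_2w_{t,k}\rceil$ changes.

Let $\pi_{t,k}$ be the current proposals. Draw $k\sim p_t$ and play $\pi_{t,k}$. Give the episode to that learner with probability $2^{-\ell_{t,k}}/p_{t,k}$, independently of its outcome. A copy that receives no episode keeps its proposal.

At the observed trajectory, set $\bar\pi_t=\sum_kp_{t,k}\pi_{t,k}$ and

$$
g_{t,k}=\sum_lp_{t,l}\,\frac{\pi_{t,k}Y_{\pi_{t,k}}-\pi_{t,l}Y_{\pi_{t,l}}}{\bar\pi_t},\qquad v_{t,k}=4A(w_{t,k}-w_{t-1,k}).
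$$

Let $\mathsf D$ be the Bregman divergence of $16A\sum_k\log(1/p_k)$. Choose $p_{t+1}$ to maximize $\langle p,g_t+v_t\rangle-\mathsf D(p,p_t)$ over the allowed distributions.

*Estimates.* Write $\Delta_{t,k}=\Delta(\pi_{t,k})$ and $\bar\Delta_t=\sum_kp_{t,k}\Delta_{t,k}$. The conditional mean of $g_{t,k}$ is $\bar\Delta_t-\Delta_{t,k}$, and $\langle p_t,g_t\rangle=0$. By (9), $\sum_kp_{t,k}|g_{t,k}|\le4L$. By (9) and Cauchy–Schwarz,

$$
\sum_kp_{t,k}^2g_{t,k}^2\le\Big(\sum_kp_{t,k}|g_{t,k}|\Big)^2\le\frac{8L^2}{\bar\pi_t}\sum_{k,l}p_{t,k}p_{t,l}\frac{(\pi_{t,k}-\pi_{t,l})^2}{\pi_{t,k}+\pi_{t,l}}.
$$

By (10), the conditional expectation of the right side is at most $2\sigma\bar\Delta_t$.

Whenever $v_{t,k}\ne0$, we have $p_{t,k}v_{t,k}=4A(1-w_{t-1,k}/w_{t,k})$. Hence $p_{t,k}v_{t,k}\le4A$ and $\sum_t\langle p_t,v_t\rangle\le4AM\log T$.

*The valid learner.* Let $i$ be its index. While $\ell_{t,i}=\ell$, its copy receives an episode with probability exactly $2^{-\ell}$ per round. The received episodes form an initial segment of an ordinary run. Conditional on this copy being started,

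$$
\mathbb E\sum_{t:\ell_{t,i}=\ell}(\Delta_{t,i}-\epsilon)=2^\ell\,\mathbb E\sum_{t:\ell_{t,i}=\ell,\ \text{received}}(\Delta_{t,i}-\epsilon)\le2^\ell A.
$$

The values $2^\ell$ over the started copies sum to at most $4w_{T,i}$. Therefore

$$
\mathbb E\sum_t\Delta_{t,i}\le T\epsilon+4A\,\mathbb Ew_{T,i}.\tag{12}
$$

*The master.* Put $u_t=g_t+v_t$ and $p^\circ=(1-1/T)e_i+\mathbf 1/(MT)$. Optimality of $p_{t+1}$ gives

$$
\langle p^\circ-p_t,u_t\rangle\le\mathsf D(p^\circ,p_t)-\mathsf D(p^\circ,p_{t+1})+\sup_{p>0}\{\langle p-p_t,u_t\rangle-\mathsf D(p,p_t)\}.
$$

The numbers $y_k=p_{t,k}u_{t,k}/(16A)$ lie in $[-1/2,1/2]$. The supremum equals $16A\sum_k(-y_k-\log(1-y_k))$, which is at most $16A\sum_ky_k^2$. Sum over $t$, and use the estimates above together with $\sigma\le A$:

$$
\mathbb E\sum_t\langle p^\circ,g_t+v_t\rangle\le22AM\log T+\tfrac14\mathbb E\,\mathrm{Reg}(T).
$$

The left side is at least

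$$
\mathbb E\,\mathrm{Reg}(T)-2L-p^\circ_i\,\mathbb E\Big[\sum_t\Delta_{t,i}-4A(w_{T,i}-M)\Big].
$$

By (12), $\frac34\mathbb E\,\mathrm{Reg}(T)\le T\epsilon+4AM+2L+22AM\log T$. ∎

**Proof of Theorem 5.7(b).** Let $K_0=\lfloor A/20\rfloor$. Use a single nonzero context of the construction in A.1, with probability one and $K=(M-1)K_0$ possible needles. The instances are $R_0$ and the $\widetilde R_{1,k}$.

Divide the possible needles into $M-1$ blocks of size $K_0$. Learner $i<M$ runs the unlimited search on block $i$, and learner $M$ always plays $\nu_0$. If the needle lies in block $i$, learner $i$ has expected total regret at most $20K_0\le A$. Under $R_0$, learner $M$ has zero regret. Thus the hypothesis of (a) holds with $\epsilon=0$ on every instance.

Suppose that an algorithm has expected regret at most $B$ on all these instances. If $B+1>\sqrt T/8$, the claim follows from $MA\le T^{1/4}$.

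Otherwise take $T_1=T$, and note that $TKe^{-\eta/8}\le1$. Lemma A.2(i) gives $\mathbb E_0F_{1,k}\le T^{-1/2}$ and $\mathbb E_{1,k}F_{1,k}\ge1-T^{-1/2}$ for every $k$. Both parts of that lemma then yield

$$
B+1\ge\frac18\sum_k\mathbb E_0N_{1,k}\ge\frac K{16}\log\frac{\sqrt T}2=\Omega(MA\log T).\qquad∎
$$
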